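# Geometric Quadrotor Control under Persistent Mode Switching: Loss of Almost Global Stability and a Sharp Gain Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric quadrotor controllers alternate between an attitude mode and a position mode, and the almost global stability of each mode has been taken to make the switching safe. It is shown that almost global stability can be lost under arbitrarily slow switching. For the surface-based controller with the trace attitude error, and for all gains meeting its published condition, there is a dynamically feasible pitch maneuver whose repetition between arbitrarily long hovers keeps an open set of initial states upside down forever. The same holds for the controller of Lee, Leok and McClamroch with diagonal inertia. Both examples use the unsaturated, reversible thrust of the published models.

A position mode with bounded position feedback is then developed. It is analyzed for bounded plans that stay away from free fall, and for maneuver feedbacks that obey uniform bounds. A small feedback bound and a long dwell time guarantee almost global exponential tracking for each such class of missions if and only if $k>3(\gamma+p+q)$. Here $k$ is the rate along the attitude surface, $\gamma$ is the rate of reaching it, and $p,q$ are the position rates. The thrust can be kept positive and bounded; the moment is unconstrained.

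## I. Introduction

A quadrotor cannot follow independent position and attitude commands, so aerobatic flight is assembled from flight modes. Lee, Leok and McClamroch [2] developed this architecture on SE(3), and Ramp and Papadopoulos [1] rebuilt it on nonlinear surfaces of tracking errors. No continuous feedback stabilizes attitude globally [3], so the modes are only almost globally stable. Both works conclude from this property that the closed loop is robust to switching.

For finitely many switches the inference is sound, because flow maps pull null sets back to null sets. For persistent switching one would appeal to a dwell-time theorem [4], but that requires a convergence time that is uniform over the initial states. An almost globally stable mode has no such time.

Related results leave the question open. Almost global stability is known to survive small disturbances [5] and cascade interconnection [6] under suitable hypotheses. For switched systems, sufficient dwell-time conditions are given in [7], [8]. They extend the density method of Rantzer [9] and require compatible densities for the different modes. Hybrid designs such as [10] obtain global tracking by giving up smooth feedback.

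This work settles the question for the smooth controllers of [1], [2]. Its contributions are:

(a) Slow switching does not preserve almost global stability. Proposition 2 uses only the two published modes, and a plan that can be flown with zero error at every switch. In [1] the failure is driven by the very gain inequality used to prove stability.

(b) A necessary condition is derived for smooth hover controllers. An undesired upright equilibrium with nonpositive divergence can be made attractive by an intervening feedback maneuver, at any dwell time (Proposition 3).

(c) A smooth position mode is developed for which this condition is exact (Proposition 4). Above an explicit gain threshold, almost every initial state converges to a time-varying plan through infinitely many switches. At or below it, no dwell time suffices for the same class of maneuvers.

Several ideas are borrowed. Volume expansion as a proof of almost global convergence is due to [9]. The mechanism in (a) resembles the creation of sinks at a dissipative tangency [11]. The proof of (b) combines stabilization by rotation [12] with the steering of transition matrices in [13], [14]. The position feedback in (c) uses the implicit gain scheduling of [15], [16].

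## II. Quadrotor Kinetics Model

Let $E_1,E_2,E_3$ be the standard basis, and let $S(a)b=a\times b$. The state $z=(x,v,R,\omega)$ consists of the position, velocity, attitude and body angular velocity. With mass $m$ and inertia $J$,

$$\dot x=v,\quad m\dot v=-mgE_3+fRE_3,\quad \dot R=RS(\omega),\quad J\dot\omega=u-\omega\times J\omega. \tag{1}$$

As in [1], [2], the inputs are the thrust $f\in\mathbb R$ and the moment $u\in\mathbb R^3$, and there are no disturbances. Volume, divergence and "almost every" refer to the product of Haar measure on SO(3) and Lebesgue measure. Matrix norms are operator norms.

A *plan* is a motion $(x_d,R_d)$, with body rate $\omega_d$, that (1) can execute with positive thrust:

$$U_d:=gE_3+\ddot x_d=|U_d|\,R_dE_3\neq0. \tag{2}$$

The position errors are $e_x=x-x_d$ and $e_v=v-\dot x_d$. The six positive gains of [1] enter the closed loop only through the four rates of Table I. The gain condition (12) of [1] reads $\gamma>k$.

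**Table I. Closed-loop rates.**

| Rate | In the gains of [1] | Meaning |
|---|---|---|
| $k$ | $k_R/k_\omega$ | motion along the attitude surface |
| $\gamma$ | $\eta k_\omega$ | approach to the attitude surface |
| $p$ | $k_x/k_v$ | motion along the position surface |
| $q$ | $ak_v/m$ | approach to the position surface |

Throughout, $\alpha=pq$ and $\beta=p+q$.

## III. Quadrotor Tracking Controls

Each mode supplies a vector $U\ne0$ and an attitude command $R_c$, with body rate $\omega_c$, such that $R_cE_3=U/|U|$.

### A. Attitude Control Mode (ACM)

*1) Attitude tracking errors.* With $Q=R_c^TR$, define

$$\Psi=\tfrac12\operatorname{tr}[I-Q],\quad e_R=\tfrac12S^{-1}(Q-Q^T),\quad e_\omega=\omega-Q^T\omega_c,\quad s=e_\omega+ke_R, \tag{3}$$

and let $\epsilon=\|Q-I\|+|e_\omega|$. This is the first error set of [1]. The second set, which [1] uses in its switching simulation, is discontinuous at the half-turns and is not treated here.

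*2) Attitude tracking controller.* The moment of [1] is

$$u=\omega\times J\omega-J\big(k\dot e_R+S(\omega)Q^T\omega_c-Q^T\dot\omega_c+\gamma s\big). \tag{4}$$

For every command it yields the autonomous error dynamics

$$\dot Q=QS(e_\omega),\qquad \dot s=-\gamma s. \tag{5}$$

The thrust is taken as

$$f=m|U|\,h(E_3^TQE_3), \tag{6}$$

where $h:[-1,1]\to[-1,1]$ is smooth and $h(1)=1$. The choice $h(c)=c$ gives the projected thrust $mU^TRE_3$ of [1], [2], and $h\equiv1$ gives positive thrust. In all cases,

$$\dot e_v=|U|\,h(E_3^TQE_3)\,R_cQE_3-U_d. \tag{7}$$

The ACM uses $U=U_d$ and $R_c=R_d$. Its thrust, which [1], [2] leave to the user, therefore contains no position feedback.

**Proposition 1.** For all $k,\gamma>0$, system (5) has the following properties.

(i) There are $C_0,C,c,\epsilon_0>0$ such that $\epsilon(t)\le e^{-\gamma t}\epsilon(0)+C_0$ always, and $\epsilon(t)\le Ce^{-ct}\epsilon(0)$ if $\epsilon(0)\le\epsilon_0$.

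(ii) Its divergence is $-k\operatorname{tr}Q-3\gamma$.

(iii) For any $r_1,r_2,r_3>0$ there is $T_*$ such that, for every $T$, a solution with $\epsilon(0)\le r_1$ and $\epsilon(T)>r_2$ satisfies $\operatorname{tr}Q\le-1+r_3$ for $T_*\le t\le T-T_*$.

**Proof.** See Appendix A.

Every solution of (5) thus tends either to $(I,0)$ or to the half-turn equilibria, where $\Psi=2$. The latter form a normally hyperbolic surface with an unstable eigenvalue $k$, so they attract only a null set.

### B. Position Control Mode (PCM)

The PCM of [1] uses (4) and (6) with $h(c)=c$ and

$$U=U_d-\alpha e_x-\beta e_v. \tag{8}$$

The first column of $R_c$ is the normalized projection of a desired heading onto $U^\perp$. The derivatives of $R_c$ are computed along (1). *Hover* means the plan $x_d=0$, $R_d=I$, with heading $E_1$.

The controller of [2], written in the present axes, has the same structure. Its position poles may be complex, and (5) is replaced by

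$$\dot Q=QS(e_\omega),\qquad J\dot e_\omega=-k_Re_R-k_\Omega e_\omega. \tag{9}$$

### C. Switching Between the Two Modes

**Proposition 2.** Let $k,\gamma,p,q,\tau>0$ with $\gamma>k$, and let $h(c)=c$. There is a smooth planar plan on $[0,\tau]$, equal to hover near both ends, with the following property.

For each $\kappa\in[1,\gamma/k)$ and every sufficiently large $T$, there is a nonempty open set $O$ of states. Take any $T_1,T_2,\ldots\in[T,\kappa T]$, and alternate hovering in the PCM for time $T_j$ with flying the plan in the ACM. Then every solution starting in $O$ exists for all time and satisfies

$$\Psi(t)\to2,\qquad R(t)E_3+R_d(t)E_3\to0.$$

The same holds for the controller of [2] with diagonal $J$ and any positive gains. There $k$ and $-\gamma$ denote the roots of $J_2\lambda^2+k_\Omega\lambda-k_R$, so $\gamma>k$ is automatic. If its position poles have imaginary parts $\pm\varpi\ne0$, the $T_j$ must also be multiples of $\pi/\varpi$.

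**Proof.** See Appendix B.

The plan does not depend on $T$. A vehicle that starts at hover follows it exactly, so every switch is made with zero nominal error. The maneuver nevertheless turns the unstable direction of the inverted equilibrium into stable ones. The subsequent contraction at rate $\gamma$ then outweighs the growth at rate $k$.

The single-mode results of [1], [2] are not contradicted. The set $O$ depends on $T$ and may be small, and the trapped flight uses negative thrust. The next result gives an upright trap, at the price of allowing a more general feedback during the maneuver.

**Proposition 3.** Let $X$ and $X_0$ be closed loops of (1) under smooth time-invariant feedbacks. Suppose that they share an equilibrium $z_*$ with $RE_3=E_3$, and that $\operatorname{div}X(z_*)\le0$. Let $V$ be any neighborhood of $z_*$.

Then there is a family of feedback maneuvers of one fixed duration with these properties:

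(i) Each is smooth in the state and piecewise continuous in time, and equals $X_0$ outside $V$.

(ii) The differences of their inputs from those of $X_0$ are uniformly bounded, together with their first state derivatives.

(iii) For every $T>0$, one of them makes $z_*$ an exponentially stable fixed point of the cycle "follow $X$ for time $T$, then fly the maneuver."

**Proof.** See Appendix C.

Let $z_*$ be hover with reversed heading, $R=\operatorname{diag}(-1,-1,1)$. By Proposition 1(ii), (7) and (8), the PCM of [1] has divergence

$$\chi:=k-3(\gamma+p+q) \tag{10}$$

at this point. The PCM of [2] has divergence $-k_\Omega\operatorname{tr}J^{-1}-3k_v/m$, which is negative for all gains. Along the trapped solutions $(f,u)\to(mg,0)$. This trap therefore persists under any rotor limits that admit hover with a margin.

### D. Bounded Position Mode and the Gain Threshold

Unlike (9), the surface structure allows $\chi>0$. This is now shown to be sufficient, once the singularities of (8) are removed.

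*1) Position tracking controller.* Fix $\delta>0$ and put $\nu=2\alpha/\beta$. Let $\Theta\ge1$ be the unique positive solution of

$$\Theta^2=1+\frac1{\delta^2}\Big(\frac{3\alpha|e_x|^2}{\Theta^2}+\frac{2\nu\,e_x^Te_v}{\Theta}+|e_v|^2\Big). \tag{11}$$

The *bounded PCM* uses (4) and (6) with

$$\sigma=\frac{\alpha e_x}{\Theta^2}+\frac{\beta e_v}{\Theta},\qquad U=U_d-\sigma,\qquad R_c=\mathcal R(U_d,U)R_d. \tag{12}$$

Here $\mathcal R(U_d,U)$ is the smallest rotation taking the direction of $U_d$ to that of $U$.

This is (8) with the rates $p,q$ divided by $\Theta$, and it has the same linearization at zero error. Appendix D shows that $\Theta$ is smooth and that $|\sigma|\le C\delta$. For small $\delta$, the controller is therefore smooth on the whole state space.

*2) Missions.* Let $\epsilon_d$ denote $\epsilon$ computed with $R_d$ in place of $R_c$. For $L\ge1$, an *$L$-mission* is a plan on $[0,\infty)$ together with a partition of time into finite intervals. Beginning with the first, the intervals are flown alternately in the bounded PCM and as maneuvers. Two conditions are imposed.

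**(M1)** The plan is smooth on each closed interval, $x_d,\dot x_d,R_d,\omega_d$ are continuous throughout, and

$$1/L\le|U_d|\le L,\qquad |\dot U_d|\le L,\qquad |\omega_d|\le L.$$

**(M2)** Each maneuver lasts at most $L$. It is flown with any feedback, smooth in the state and piecewise continuous in time, whose closed-loop divergence is at least $-L$ and whose errors relative to the plan obey

$$|\dot e_\omega|\le L\epsilon_d,\qquad \big|f/m-|U_d|\big|\le L\min\{\epsilon_d,1\}.$$

The ACM satisfies these feedback bounds once $L$ is large enough. The plan may include flips, and every maneuver may use a different controller.

**Proposition 4.** Fix $k,\gamma,p,q>0$ and $h$.

(i) Suppose that

$$k>3(\gamma+p+q). \tag{13}$$

For every $L$ and every sufficiently small $\delta>0$, there is a dwell time $T$ with the following property. On every $L$-mission whose PCM intervals all last at least $T$, every solution exists for all time and the plan is locally exponentially stable. For almost every initial state, $e_x$, $e_v$ and $\epsilon_d$ converge to zero exponentially.

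(ii) Suppose that (13) fails. There is an $L$ such that, for every $\delta>0$ and $T>0$, some $L$-mission with the hover plan and PCM intervals of length $T$ drives a nonempty open set of initial states to the reversed heading.

**Proof.** See Appendix D.

In (i), $\delta$ and $T$ depend only on the gains, $h$ and $L$. No bound is placed on the initial position, velocity or angular velocity. With $h\equiv1$, the thrust in the ACM and in the bounded PCM is positive and bounded.

The threshold is sharp over the class (M2). If maneuvers are restricted to the ACM itself, (13) remains sufficient, but its necessity is not claimed.

## IV. Results

Table II evaluates (10) for the two gain sets of [1], with $m=1.225$ kg. Both sets are inserted into the smooth law (4). The entries are computed from Table I; no simulation is involved.

**Table II. Gain comparison (rates in s⁻¹).**

| Gains | $k$ | $\gamma$ | $p$ | $q$ | $\chi$ |
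|---|---|---|---|---|---|
| [1], first set | 37.5 | 120 | 14.96 | 24.76 | −441.7 |
| [1], second set | 10 | 40.08 | 1.76 | 2.93 | −124.3 |
| Retuned | 50 | 10 | 1.76 | 2.93 | +5.9 |

Proposition 2 applies to both published sets. The trap tolerates hover times that vary by any factor below $3.2$ and $4.008$, respectively.

The last row corresponds to $k_\omega=40$, $k_R=2000$, $\eta=0.25$, and it satisfies (13). The attitude poles at zero error are $-k$ and $-\gamma$, so the retuning only changes them from $\{-10,-40.08\}$ to $\{-10,-50\}$. Exchanging $k$ and $\gamma$ leaves the linearized response unchanged. Local tuning therefore cannot reveal which order is safe for switching: the motion along the surface must be the faster one.

## V. Conclusion and Future Work

Almost global stability of the individual flight modes was shown not to survive persistent switching, however slow. For a surface-based controller with bounded position feedback, and for the missions (M1)–(M2), the property is restored exactly when the closed loop expands volume at the reversed-heading equilibrium. This gives the gain rule (13).

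Open problems include explicit dwell times, moment saturation, and the exact threshold when only ACM maneuvers are allowed.

## Appendix A

**Proof of Proposition 1.** The following identities are standard [1], [2]:

$$|e_R|^2=\Psi(2-\Psi)\le1,\qquad \dot\Psi=e_R^Te_\omega,\qquad \dot e_R=\tfrac12(\operatorname{tr}[Q]I-Q^T)e_\omega .$$

(a) *Bounds.* Since $s(t)=e^{-\gamma t}s(0)$, we have $|e_\omega(t)|\le e^{-\gamma t}|e_\omega(0)|+2k$. Also $\|Q-I\|\le2$. The linearization at $(I,0)$ has eigenvalues $-k$ and $-\gamma$. This proves (i).

(b) *Divergence.* Left-invariant vector fields on SO(3) are divergence free. The derivative of $\dot e_\omega=-k\dot e_R-\gamma s$ with respect to $e_\omega$ has trace $-k\operatorname{tr}Q-3\gamma$. This proves (ii).

(c) *Residence near the half-turns.* Choose $0<\psi<\min\{1,r_3/2\}$ so small that $\Psi\le\psi$ and $|s|\le k\psi/2$ imply $\epsilon\le r_2$. The bound on $s$ holds after a time $T'$ that depends only on $r_1$, $\psi$ and the gains. From then on,

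$$\dot\Psi=e_R^Ts-k\Psi(2-\Psi)\le-k\psi/2\quad\text{whenever }\psi\le\Psi\le2-\psi .$$

If $\Psi<2-\psi$ at some $t\ge T'$, it follows that $\epsilon\le r_2$ from time $t+4/(k\psi)$ onward. Since $\operatorname{tr}Q=3-2\Psi$, (iii) holds with $T_*=\max\{T',4/(k\psi)\}$. ∎

## Appendix B

**Proof of Proposition 2.** Let $Q_*=\operatorname{diag}(-1,1,-1)$ and $z_*=(0,0,Q_*,0)$. Let $\phi^t$ be the PCM hover flow, and let $D=d/dt$.

Consider plans with $x_d=(x_{d1},0,x_{d3})$ compactly supported in $(0,\tau)$, and with $R_d$ the rotation about $E_2$ determined by (2). Let $G$ be the time-$\tau$ map of the ACM for such a plan.

(a) *A surface of fixed points.* Let $\mathcal E$ consist of the states near $z_*$ for which $v=\omega=0$, $x_3=0$, $RE_3=-E_3$, and $Q=R_c^TR$ is a half-turn.

At such a state, $\dot v=(U^TRE_3)RE_3-gE_3=0$. Hence $\omega_c=0$, and $e_R=s=0$. The state is an equilibrium of the PCM.

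Write $Q=\exp(S(\xi))Q_*$. The half-turns form a hypersurface with tangent plane $\xi_2=0$ at $Q_*$. By (8), varying $x_1$ at fixed $R$ changes $\xi_2$ at the nonzero rate $\alpha/g$. Thus $\mathcal E$ is cut out by one regular equation in $x_1$, $x_2$ and the yaw angle. It is a smooth two-dimensional manifold.

Any rotation with $RE_3=-E_3$ is itself a half-turn. When the ACM starts from $\mathcal E$, its error $Q=R(0)$ therefore stays constant, and (7) gives $\dot e_v=0$. Hence $G$ fixes $\mathcal E$ pointwise, for every plan considered.

(b) *Linearization.* To first order at $Q_*$, we have $e_\omega=Q_*\dot\xi$ and $e_R=-\xi_2E_2$. In both modes, (5) becomes

$$(D-k)(D+\gamma)\xi_2=0,\qquad D(D+\gamma)\xi_i=0\quad(i=1,3). \tag{14}$$

Since $QE_3=-(E_3+\xi\times E_3)$ to first order, (7) becomes

$$\text{PCM:}\quad (D+p)(D+q)x=g(\xi_2,-\xi_1,0), \tag{15}$$

$$\text{ACM:}\quad \ddot e_x=(U_{d3}\xi_2,\,-|U_d|\xi_1,\,-U_{d1}\xi_2). \tag{16}$$

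At the switching times, write the physical attitude as $R=\exp(S(\theta))Q_*$. In the PCM, to first order, $\ddot x_1=g\theta_2$, $\ddot x_2=-g\theta_1$ and $\theta_3=\xi_3$. At both ends of the ACM, $\theta=\xi$ and $\dot\theta=\dot\xi$.

The linearized PCM splits into four blocks. The pitch block has the state

$$y=(x_1,\dot x_1,g\theta_2,g\dot\theta_2)=(x_1,\dot x_1,\ddot x_1,\dddot x_1),$$

and $\dot y=Ay$, where $A$ is the companion matrix of $(\lambda-k)(\lambda+\gamma)(\lambda+p)(\lambda+q)$. The roll, yaw and height blocks have the characteristic polynomials

$$\lambda(\lambda+\gamma)(\lambda+p)(\lambda+q),\qquad\lambda(\lambda+\gamma),\qquad(\lambda+p)(\lambda+q).$$

The two-dimensional kernel must equal $T_{z_*}\mathcal E$. Modulo this plane, the last three blocks form a system $\dot y'=A'y'$ with $A'$ Hurwitz. By (14) and (16), $DG(z_*)$ acts on the quotient as

$$(y,y')\mapsto(Hy,\;H'y+H''y').$$

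(c) *Choice of the maneuver.* Put $\zeta=g\xi_2$. In $2\times2$ blocks,

$$H=\begin{bmatrix}H_{11}&H_{12}\\0&H_{22}\end{bmatrix},\qquad H_{12}\begin{bmatrix}\zeta(0)\\\dot\zeta(0)\end{bmatrix}=\int_0^\tau\begin{bmatrix}\tau-t\\1\end{bmatrix}\Big(1+\frac{\ddot x_{d3}}g\Big)\zeta\,dt .$$

The blocks $H_{11}$ and $H_{22}$ are invertible and do not depend on the plan.

The entries of $H_{12}$ depend on $x_{d3}$ through the integrals $\int\ddot x_{d3}\varphi=\int x_{d3}\ddot\varphi$. Here $\varphi$ runs through a basis of the span of $e^{kt},te^{kt},e^{-\gamma t},te^{-\gamma t}$. The operator $D^2$ is injective on this span, so the four functionals are independent. Hence $H_{12}$ can be assigned arbitrarily by choosing $x_{d3}\in C_c^\infty(0,\tau)$.

Define the planes

$$P_1=\ker(A-k)(A+p),\qquad P_2=\ker(A+\gamma)(A+p).$$

A solution in either plane that has $\ddot x_1=\dddot x_1=0$ at one instant has $\ddot x_1\equiv0$. It then vanishes, because zero is not a root. Each $P_i$ is therefore a graph $\{(\Gamma_iw,w):w\in\mathbb R^2\}$.

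Choose $x_{d3}$ so that $H_{12}=\Gamma_2H_{22}-H_{11}\Gamma_1$. Then

$$HP_1=P_2. \tag{17}$$

Finally, choose $x_{d1}\in C_c^\infty(0,\tau)$ with $\ddot x_{d1}>0$ on the support of $x_{d3}$. This makes $U_d\neq0$ everywhere and does not change $H$.

(d) *Contraction.* Let $a_k$ and $a_p$ be eigenvectors of $A$ for $k$ and $-p$. They span $P_1$. The plane $P_2$ lies in the stable subspace, and

$$e^{tA}y-e^{-\gamma t}y\in\mathbb Ra_p\qquad(y\in P_2). \tag{18}$$

Put $\rho(y)=\operatorname{dist}(y,P_2)$. Split $y$ into its orthogonal projection onto $P_2$ and a remainder. Then split the remainder along $a_k$ and the stable subspace. For some $C,c>0$, this gives

$$|e^{tA}y|\le C\big(e^{kt}\rho(y)+e^{-ct}|y|\big),$$

$$\operatorname{dist}(e^{tA}y,P_1)\le e^{-\gamma t}|y|+Ce^{-ct}\rho(y).$$

By (17), $\rho(He^{tA}y)\le\|H\|\operatorname{dist}(e^{tA}y,P_1)$.

Choose $\lambda_0$ with $k\kappa<\lambda_0<\gamma$, and define the norm

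$$\|(y,y')\|_T=|y|+|y'|+e^{\lambda_0T}\rho(y).$$

Decrease $c$ so that $\|e^{tA'}\|\le Ce^{-ct}$ as well. For $t\in[T,\kappa T]$, the derivative of $G\circ\phi^t$ on the quotient then has norm at most

$$C\big(e^{(k\kappa-\lambda_0)T}+e^{(\lambda_0-\gamma)T}+e^{-cT}\big).$$

This is below $1/4$ for all large $T$.

(e) *The nonlinear trap.* Fix such a $T$. Take local coordinates $(\ell,n)$ in which $\mathcal E=\{n=0\}$ and $n$ agrees with $(y,y')$ to first order.

The maps $G\circ\phi^t$, $t\in[T,\kappa T]$, form a compact smooth family, and each fixes $\mathcal E$ pointwise. On a common neighborhood of $z_*$ they therefore satisfy

$$\|n^+\|_T\le\tfrac12\|n\|_T,\qquad|\ell^+-\ell|\le C\|n\|_T .$$

Summing the geometric series shows that all iterates from a smaller neighborhood $O$ remain in it and converge to a point of $\mathcal E$.

Between the sampling times, these solutions stay close to solutions issuing from $\mathcal E$. They thus avoid the singularities of $R_c$, and the stated limits follow from (a).

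(f) *The controller of [2].* Step (a) is unchanged. Under (9), equations (14) become

$$J_2\ddot\xi_2+k_\Omega\dot\xi_2-k_R\xi_2=0,\qquad J_i\ddot\xi_i+k_\Omega\dot\xi_i=0\quad(i=1,3).$$

Hence $\gamma-k=k_\Omega/J_2>0$. For real position poles, the remaining steps are the same.

For complex poles, let $a_p$ be the vector of their real invariant plane whose last two entries are $(1,0)$. Let $P_1$ and $P_2$ be spanned by $a_p$ together with the eigenvector for $k$ and for $-\gamma$, respectively. Both planes are again graphs. When $t$ is a multiple of $\pi/\varpi$, we have $e^{tA}a_p\in\mathbb Ra_p$, so (18) holds. Steps (c)–(e) then apply. ∎

## Appendix C

**Proof of Proposition 3.** Work in a chart centered at $z_*$.

(a) *Assigning the transition matrix.* This step follows [13], [14]. Let $(A_0,B)$ be the linearization of $X_0$ with an additive input. The pair is controllable, since the linearization of (1) at an upright equilibrium is feedback equivalent to integrator chains of lengths $4,4,2,2$.

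Choose $K_0$ so that $\bar A=A_0+BK_0$ has the eigenvalues $\pm2\pi\mathrm i j$, $j=1,\dots,6$. Then $e^{\bar A}=I$. Define

$$\mathcal W(t)=\int_0^te^{-\bar Ar}BB^Te^{-\bar A^Tr}dr,\qquad \Phi(t)=e^{\bar At}\big(I+\mathcal W(t)\mathcal W(1)^{-1}(M-I)\big).$$

For $M$ in a small fixed neighborhood of $I$, the matrix $\Phi(t)$ has a uniformly bounded inverse on $[0,1]$. It satisfies $\Phi(0)=I$, $\Phi(1)=M$ and $\dot\Phi=(A_0+BK)\Phi$, with the uniformly bounded gain

$$K(t)=K_0+B^Te^{-\bar A^Tt}\mathcal W(1)^{-1}(M-I)\Phi(t)^{-1}.$$

Every matrix in $\frac12\mathrm{SO}(12)$ equals $e^Z$ for a real $Z$ with $\|Z\|\le\pi+\log2$. It is therefore a product of a fixed number of matrices near $I$. By concatenation, it is the transition matrix of a uniformly bounded gain over a fixed time.

Add the input $\varphi(z)K(t)z$ to $X_0$, where $\varphi$ is a smooth cutoff, compactly supported in $V$ and equal to one near $z_*$. The resulting maneuvers satisfy (i) and (ii). They fix $z_*$, and their derivatives there cover $\frac12\mathrm{SO}(12)$.

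(b) *Equalizing the multipliers.* Let $A=DX(z_*)$, and take a singular value decomposition $e^{TA}=V_1\Sigma V_2^T$ with $V_1,V_2\in\mathrm{SO}(12)$. Let $\Pi$ be a signed cyclic permutation matrix of determinant one, and choose $M=\frac12V_2\Pi V_1^T$.

Then $Me^{TA}$ is similar to $\frac12\Pi\Sigma$, and $(\Pi\Sigma)^{12}=\pm(\det\Sigma)I$. Every eigenvalue of the linearized cycle thus has modulus $\frac12e^{T\operatorname{tr}A/12}\le\frac12$. This proves (iii). ∎

## Appendix D

**Proof of Proposition 4.** Solutions are divided into those that are eventually captured near zero attitude error and those that never are. The first kind converge, and the second kind form a null set.

The constants $C,c>0$ may change from line to line. They never depend on $T$ or on the particular $L$-mission. In (a) and (b), they are also independent of $\delta$.

(a) *The position feedback.* Put

$$w_1=\frac{e_x}{\delta\Theta},\qquad w_2=\frac{e_v}\delta,\qquad r=\nu w_1+w_2,\qquad\alpha'=3\alpha-\nu^2 .$$

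Since $\beta^2\ge4\alpha$, we have $\nu\le\beta/2$ and $\alpha'\ge2\nu^2$. Equation (11) reads

$$\Theta^2=1+W^2,\qquad W^2:=\alpha'|w_1|^2+|r|^2,\qquad W\ge0 .$$

The function $\Theta^2-1-W^2$ of $\Theta$ is nonpositive on $(0,1]$ and tends to infinity. At any root, its derivative is $2\Delta/\Theta$, where

$$\Delta=\Theta^2+\alpha'|w_1|^2+\nu w_1^Tr,\qquad\tfrac78\Theta^2\le\Delta\le3\Theta^2 .$$

The lower bound follows by completing the square and using $|r|<\Theta$. The positive root is therefore unique, at least one, and smooth in $(e_x,e_v)$.

Let $b=W/\Theta$, so that $b\le\min\{W,1\}\le\sqrt2\,b$. Along any motion, define $d=\dot e_v+\sigma$. Differentiating (11) and using $\beta\nu=2\alpha$ gives

$$\Delta\dot\Theta=-\alpha\nu|w_1|^2-(\beta-\nu)|w_2|^2+\Theta\,r^Td/\delta .$$

Since $W\dot W=\Theta\dot\Theta$, it follows that, for almost every time,

$$\dot W\le-c\min\{W,1\}+C|d|/\delta. \tag{19}$$

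Next, $\sigma=\delta(\alpha w_1+\beta w_2)/\Theta$. The partial derivative of $\sigma$ in (12) with respect to $\Theta$ is $-\delta\beta r/\Theta^2$. Together with $|\dot\Theta|\le C(b^2+b|d|/\delta)$, this yields

$$|\sigma|\le C\delta b,\qquad|\dot\sigma|\le C(\delta b+|d|). \tag{20}$$

Finally, $\partial\Theta/\partial e_v=\Theta r^T/(\delta\Delta)$ and $|r|^2/\Delta\le8/7$. Hence

$$\frac{\partial\sigma}{\partial e_v}=\frac\beta\Theta\Big(I-\frac{rr^T}\Delta\Big),\qquad\Big\|\frac{\partial\sigma}{\partial e_v}\Big\|\le\beta. \tag{21}$$

(b) *Errors across a maneuver.* Take $\delta\le1$ so small that $|\sigma|\le1/(2L)$. Then $\mathcal R$ is a smooth function of $(U_d,\sigma)$ on a compact set, and it equals $I$ when $\sigma=0$. Consequently, $\|\mathcal R-I\|\le C|\sigma|$ and $\|\dot{\mathcal R}\|\le C(|\sigma|+|\dot\sigma|)$.

In the PCM, (7) gives

$$d=|U|R_c(hQE_3-E_3),\qquad |d|\le C\|Q-I\|. \tag{22}$$

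By (20) and (22), the PCM error $\epsilon$ and the plan error $\epsilon_d$ satisfy

$$\epsilon\le C(\epsilon_d+\delta b),\qquad\epsilon_d\le C(\epsilon+\delta b). \tag{23}$$

During a maneuver, (M1) and (M2) give

$$\dot\epsilon_d\le(1+L)\epsilon_d,\qquad|\dot e_v|\le3L\min\{\epsilon_d,1\}. \tag{24}$$

These bounds and Proposition 1(i) exclude finite escape times.

Let $t_j$ be the end of the $j$-th PCM interval, and let $T_j$ be its length. Write $\epsilon_j$ and $W_j$ for the values at $t_j$, and $\epsilon_j^+$ for the value of $\epsilon$ at the start of the next PCM interval. From (23) and (24),

$$\epsilon_j^+\le C_1(\epsilon_j+\delta\bar b_j), \tag{25}$$

where $\bar b_j\le1$ is the maximum of $b$ during the intervening maneuver.

Require $2C_1\delta\le\epsilon_0$. A solution is called *captured* at $t_j$ if $\epsilon_j\le\delta$.

(c) *Captured solutions converge.* In this step, constants may depend on $\delta$. Suppose that $\epsilon_j\le\delta$, and put $y_j=W_j+\epsilon_j$ and $\mu=\min\{y_j,1\}$.

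During the maneuver, (23) and (24) give $\epsilon_d\le C\mu$. Then (19), (20) and (24) give $\dot W\le C(\mu+\min\{W,1\})$. Use Gronwall's inequality if $y_j\le1$, and the bound on $\dot W$ otherwise. In both cases,

$$W\le W_j+C\mu,\qquad\bar b_j\le C\mu .$$

By (25), $\epsilon_j^+\le C\mu$ and $\epsilon_j^+\le\epsilon_0$. Measure $t$ from the start of the next PCM interval. Proposition 1(i), (19) and (22) give, for a common $c$,

$$\epsilon(t)\le C_2\mu e^{-ct},\qquad\dot W\le-c\min\{W,1\}+C_2\mu e^{-ct}.$$

Set $Y=W+C_3\mu e^{-ct}$ with $C_3=\max\{C_2,2C_2/c\}$. Then

$$W+\epsilon\le Y,\qquad\dot Y\le-\tfrac c2\min\{Y,1\}.$$

Since $1-e^{-Y}\le\min\{Y,1\}$, the quantity $e^Y-1$ decays at least at the rate $c/2$. Moreover, $Y(0)\le y_j+C\min\{y_j,1\}$, which implies $e^{Y(0)}-1\le C(e^{y_j}-1)$. Therefore

$$e^{W(t)+\epsilon(t)}-1\le Ce^{-ct/2}(e^{y_j}-1). \tag{26}$$

Choose $T\ge L$ so large that $C_2e^{-cT}\le\delta$ and that the constant in (26) satisfies $Ce^{-cT/4}\le1$. The solution is then captured again at $t_{j+1}$, and

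$$e^{y_{j+1}}-1\le e^{-cT_{j+1}/4}(e^{y_j}-1).$$

By induction and the bounds within each cycle, $W$ and $\epsilon_d$ decay exponentially in time. So do $e_v$ and $e_x$, because $|e_v|\le CW$ and $|e_x|\le C\Theta W$.

The estimate (26) also applies on the first PCM interval when the initial errors are small. This gives local exponential stability.

(d) *Solutions that are never captured form a null set.* Assume (13), so that $\chi>0$.

*Divergence.* In the PCM, the change of variables $(x,v,R,\omega)\mapsto(e_x,e_v,Q,e_\omega)$ preserves volume at each time. Indeed, it is triangular: $R_c$ depends on $(t,x,v)$, and $\omega_c$ depends on $(t,x,v,R)$.

In these variables, (7) contributes $-h\operatorname{tr}[N\,\partial\sigma/\partial e_v]$ to the divergence, where

$$N=\frac{\partial}{\partial U}\big(|U|\,\mathcal R(U_d,U)\,n'\big),\qquad n'=R_dQE_3 .$$

At $U=U_d$, with $n=U_d/|U_d|$, differentiation gives $N=(n^Tn')I+S(n\times n')$. This matrix has norm one. Hence $\|N\|\le1+C\delta$ in general, with $C$ independent of $\delta$. By (21) and Proposition 1(ii), the PCM divergence is at least

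$$-k\operatorname{tr}Q-3\gamma-3\beta(1+C\delta). \tag{27}$$

Impose the last restriction on $\delta$, namely $3\beta C\delta\le\chi/4$. Then (27) is at least $\chi/2$ wherever $\operatorname{tr}Q\le-1+\chi/(4k)$. It is bounded below everywhere.

*Expansion over a cycle.* Enlarge $T$ so that $C_1e^{-\gamma T}\le\frac12$. Proposition 1(i) and (25) give

$$\epsilon_{j+1}\le\tfrac12\epsilon_j+C_0+\tfrac12 .$$

Every solution thus reaches the bound $\epsilon_j\le C_4:=2C_0+2$ and keeps it afterwards.

Apply Proposition 1(iii) with $r_1=C_1(C_4+1)$, $r_2=\delta$ and $r_3=\chi/(4k)$. The resulting $T_*$ does not depend on $T$.

Suppose that $\epsilon_j\le C_4$ and that the solution is not captured at $t_{j+1}$. The divergence is then at least $\chi/2$ for all but $2T_*$ time units of that PCM interval. It is bounded below during the rest of the cycle, including the maneuver. By Liouville's formula, the logarithm of the Jacobian from $t_j$ to $t_{j+1}$ is at least

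$$\tfrac12\chi T_{j+1}-C(1+T_*)\ge\tfrac14\chi(t_{j+1}-t_j), \tag{28}$$

once $T$ is large enough. This fixes $T$.

*Volume comparison.* Fix an index $i$ and a bounded set of states at time $t_i$. Let $Z$ be its subset on which $\epsilon_i\le C_4$ and capture never occurs. Let $Z_j$ be the image of $Z$ at time $t_j$.

The acceleration error is bounded at all times, by (7) and (24). Hence $Z_j$ lies in a set on which $|e_v|=O(t_j)$, $|e_x|=O(t_j^2)$ and $\epsilon\le C_4$. The volume of that set is $O(t_j^9)$. The flow maps are injective, so (28) gives

$$e^{\chi(t_j-t_i)/4}\operatorname{vol}Z\le\operatorname{vol}Z_j=O(t_j^9).$$

Letting $j\to\infty$ shows that $\operatorname{vol}Z=0$.

The initial states that are never captured lie in countably many preimages of such sets under local diffeomorphisms. They therefore form a null set. Together with (c), this proves (i).

(e) *Necessity.* Take the hover plan, and let $z_*$ be hover with reversed heading. It is an equilibrium of both the bounded PCM and the ACM. Since $\Theta=1+O(|e_x|^2+|e_v|^2)$, the PCM divergence at $z_*$ equals $\chi$ for every $\delta$. By assumption, $\chi\le0$.

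Apply Proposition 3 with $X$ the bounded PCM, $X_0$ the ACM, and $V$ a small neighborhood of $z_*$ on which $\epsilon_d\ge1$. The family constructed in Appendix C(a) depends only on $X_0$ and $V$, and hence not on $\delta$ or $T$. Its members equal the ACM outside $V$ and obey uniform bounds inside $V$. They therefore satisfy (M2) with a single $L$, which can be enlarged to meet (M1).

For each $\delta$ and $T$, repeating the member given by Proposition 3(iii) makes $z_*$ attract an open set. This proves (ii). ∎
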